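# The Price of a Third Type in Sparse Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rabani, Schulman and Swamy showed that the line supporting a mixture of two biased $n$-faced dice can be located, to any fixed accuracy, from $n\log^{O(1)}n$ dice that are each rolled twice. They observed that little improvement is possible when the average die is nearly fair. We determine what is possible for other average dice.

Fix the number of types and the number of rolls per die, and suppose that no face of the average die is very likely. We find how many dice are needed to locate the span of the types, up to constant factors in the sample size and the accuracy. For two types, the answer is the square of the known $2/3$-norm bound for testing identity to the average die. For three or more types it is governed by a different quantity, the weak $1/2$-norm, and at accuracy $W$ it can be larger by a factor of order $1/W$. The gap comes from a construction in which a rare type conceals the difference between two common ones. The lower bounds hold even if the average die is known, and they are matched by polynomial time algorithms that do not know it.

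## 1 Introduction

**Problem statement.** A *die* is a probability vector $x\in\Delta_n$, and a *mixture* is a probability measure $\theta$ on $\Delta_n$. In the model of Rabani, Schulman and Swamy [15], the learner draws $m$ dice independently from $\theta$ and sees $K$ rolls of each. The number $K$ is the *aperture*. A mixture is *$k$-spike* if it has at most $k$ support points, or *types*. Its *rank* is the dimension of the linear span of its support, so a mixture on a segment has rank at most two. Its *average die* is $r=\mathrm E[x]$.

The main result of [15], Theorem 1.3 there, locates the segment of a rank two mixture to accuracy $W$ from $W^{-O(1)}n\log^{O(1)}n$ dice rolled twice. What remains is a one-dimensional problem about coins. The authors note that the dependence on $n$ is nearly optimal when every $r_s$ is of order $1/n$, and they expect their approach to extend to any finite number of types. We ask how far the sample size can be lowered for a given $r$, and whether the answer depends on the number of types.

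**Motivation.** In the intended applications the faces are movies or words, whose popularities are very uneven. The number of faces then says little about the difficulty of the problem.

Later work extended the reduction to more types [16, 13, 7], with bounds that are worst case over $r$. The closest results are those of Huang, Kakade, Kong and Valiant [10] and of Jain and Orlitsky [11], who learn the joint law of two rolls from a sample linear in $n$. The bound in [11] is $O(nk\epsilon^{-2}\log^2(k/\epsilon))$ for rank $k$ and $\ell_1$ error $\epsilon$. For spherical Gaussians, Doss, Wu, Yang and Zhou [6] found the optimal sample size $\Theta(dW^{-4}+W^{-(4k-2)})$ in dimension $d$. Uneven word frequencies have been studied in topic models under identifiability and conditioning assumptions [12, 17]. We assume nothing about separation, weights or conditioning, and we seek bounds for each $r$, as Valiant and Valiant [18] did for identity testing.

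**Performance measures.** Let $\mathrm{dist}$ denote $\ell_1$ distance. For a linear subspace $V$, put
$$\mathrm{err}(\theta,V)=\mathrm E_{x\sim\theta}\,\mathrm{dist}(x,V).$$
The *$(k,W)$-span problem* is to output, with probability at least $2/3$, a subspace $V$ of dimension at most $k$ with $\mathrm{err}(\theta,V)\le W$.

As in [15], $\mathrm{Tran}$ is the transportation distance induced by total variation. If a measure on $V$ is within transportation distance $W$ of $\theta$, then $\mathrm{err}(\theta,V)\le 2W$. In particular, the reduction in [15] solves the $(2,2W)$-span problem, so our lower bounds apply to any improvement of it.

**Our results.** Number the faces so that $r_1\ge r_2\ge\cdots$. For $0<\epsilon<1$, let $n_\epsilon$ be the least $j$ with $\sum_{s>j}r_s\le\epsilon$. Define
$$A(r,\epsilon)=\Big(\sum_{s\le n_\epsilon}r_s^{2/3}\Big)^3,\qquad B(r,\epsilon)=\max_{s\le n_\epsilon}s^2r_s .$$
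These are the squared $2/3$-norm and the weak $1/2$-norm of the truncated vector. Our main result is the following pair of lower bounds.

**Theorem 1.1.** *There is an absolute constant $c>0$ with the following property. Let $k,K\ge2$, $0<W<1/64$ and $r_1\le 1/(300k)$. Consider an algorithm that knows $r$ and sees $m$ dice, each rolled $K$ times.*

*(a) If it solves the $(k,W)$-span problem on all 2-spike mixtures with average die $r$, then $m\ge c\,A(r,64W)/(K^2W^4)$.*

*(b) If $k\ge3$ and it does so on all 3-spike mixtures with average die $r$, then $m\ge c\,B(r,64W)/(K^3W^4)$.*

For fixed $k$ and $K$, both bounds are attained with two rolls per die. Write $\Phi_2=A$, and $\Phi_k=B$ for $k\ge3$.

**Theorem 1.2.** *For every $k\ge2$ there are a constant $C$ and a randomized polynomial time algorithm with the following property. Its input is $W\in(0,1/2]$ and $m$ dice, each rolled twice, from a mixture $\theta$ of rank at most $k$ with unknown average die $r$. If $m\ge C\,\Phi_k(r,W)/W^4$, then with probability at least $0.9$ it outputs a subspace $V$ of dimension at most $k$ with $\mathrm{err}(\theta,V)\le CW$.*

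Here an eigenvector computation counts as a polynomial time step.

The identity testing bound of [18] is $\sqrt{A(r,\Theta(W))}/W^2$ when $r_1$ is small. Thus locating a line of dice costs the square of testing its average die. A third type changes the formula, and further types change only the constants.

For a fair die, $A$ and $B$ are both of order $n$, so worst-case bounds do not show the difference. Power laws do. Let $r_s\propto(s+s_0)^{-z}$, where $1<z<3/2$ and $s_0$ is a large constant. Let $W$ be small and $n\ge N=W^{-1/(z-1)}$. Then $n_{\Theta(W)}=\Theta(N)$, $A=\Theta(N^{3-2z})$ and $B=\Theta(N^{2-z})$. So the span problem needs
$$\Theta(N/W^2)\ \text{ dice for two types},\qquad \Theta(N/W^3)\ \text{ dice for three types}.$$
This is the largest possible gap, in the sense that $B(r,2\epsilon)\le A(r,\epsilon)/\epsilon$. Indeed, for $j\le n_{2\epsilon}$, the quantity $A(r,\epsilon)^{1/3}$ is at least both $jr_j^{2/3}$ and $\epsilon r_j^{-1/3}$.

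Combining these theorems with known results on moments gives the cost of learning the mixture itself.

**Theorem 1.3.** *Fix $k\ge2$ and $K\ge2k-1$. There are $c,C>0$ such that the following holds whenever $r_1\le1/(300k)$ and $0<W\le c$. The number of dice needed to learn $k$-spike mixtures with average die $r$ to transportation distance $W$, with probability $2/3$, lies between*
$$c\Big(\frac{\Phi_k(r,CW)}{W^4}+\frac1{W^{4k-2}}\Big)\quad\text{and}\quad C\Big(\frac{\Phi_k(r,cW)}{W^4}+\frac1{W^{4k-2}}\Big),$$
*whether or not $r$ is known.*

We do not claim optimal dependence on $k$ or $K$.

**Organization.** Section 2 contains the lower bounds, Section 3 the algorithms, and Section 4 the proof of Theorem 1.3. Four lemmas used in Section 3 are proved in Appendix A.

## 2 Proof of Theorem 1.1: the lower bounds

We hide a random sign vector in the difference between two types, using the paired perturbations of identity testing [14, 18]. The signs affect only the correlations between rolls of one die. If the perturbed faces have small total probability, few dice show two of them. The third type is a rare die that shows these faces often and carries no signs. It produces most of the pairs that would otherwise be informative.

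### 2.1 Hiding a sign vector

Put $\epsilon=64W$ and discard the faces with $r_s=0$. Both constructions use a non-increasing vector $a$ such that
$$0\le a\le r,\qquad \|a\|_1=\epsilon,\qquad a_s/r_s\text{ is non-decreasing in }s. \tag{1}$$
These conditions imply $a_1\le r_1\epsilon$.

For $\sigma\in\{\pm1\}^{\lfloor n/2\rfloor}$, let $v_\sigma$ equal $\sigma_ia_{2i}$ at face $2i-1$ and $-\sigma_ia_{2i}$ at face $2i$. It is zero at an unpaired face. All these vectors have the same norm,
$$\rho=\|v_\sigma\|_1=2\sum_ia_{2i}\ge\epsilon-a_1\ge\epsilon/2 .$$
An *observation* means the rolls of one die, possibly with side information.

**Lemma 2.1.** *Let $\theta_\sigma$ be mixtures with $\mathrm{err}(\theta_\sigma,V)\ge\frac12\mathrm{dist}(v_\sigma,V)$ for all $V$. Suppose an observation from $\theta_\sigma$ has density $L_\sigma$ with respect to a fixed probability measure $P_0$, and that for all $\sigma,\sigma'$,*
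$$\mathrm E_0[L_\sigma L_{\sigma'}]\le e^{X^2},\qquad\text{where } X=\sum_i\gamma_i\sigma_i\sigma_i' .$$
*Then solving the $(k,W)$-span problem on every $\theta_\sigma$ requires $m>1/(8\sum_i\gamma_i^2)$.*

*Proof.* Suppose $m\sum\gamma_i^2\le1/8$, and choose $\sigma$ uniformly. When the algorithm succeeds, $\mathrm{dist}(v_\sigma,V)\le2W\le\rho/16$. The $\ell_1$ ball of radius $2\rho$ in $V$ has a $\rho/16$-net of size at most $65^k$. Let $\hat v$ be a random point of this net. Then
$$p:=\Pr\big[\|\hat v-v_\sigma\|_1\le\rho/8\big]\ge\tfrac23\,65^{-k}.$$

We bound $p$ from above using two independent sign vectors, as in [2]. Let $L^{(m)}_\sigma$ be the density of the whole sample. Then $p=\mathrm E_0\mathrm E_\sigma\big[L^{(m)}_\sigma\mathbf 1\{\|\hat v-v_\sigma\|_1\le\rho/8\}\big]$. Jensen's inequality and the triangle inequality give
$$p^2\le \mathrm E_{\sigma,\sigma'}\Big[e^{mX^2}\,\mathbf 1\{\|v_\sigma-v_{\sigma'}\|_1\le\rho/4\}\Big].$$
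Since $X$ is a Rademacher sum, $\mathrm E\,e^{2mX^2}\le(1-4m\sum\gamma_i^2)^{-1/2}\le\sqrt2$.

Also $\|v_\sigma-v_{\sigma'}\|_1=\rho-2\sum_ia_{2i}\sigma_i\sigma_i'$. By Hoeffding's inequality, this is at most $\rho/4$ with probability at most $e^{-9\rho/(64a_1)}\le e^{-1/(15r_1)}\le e^{-20k}$. Cauchy–Schwarz now gives $p^4\le\sqrt2\,e^{-20k}$, which contradicts the lower bound on $p$. ∎

### 2.2 Two types

Let $\theta_\sigma$ be uniform on $r\pm v_\sigma$. Its average die is $r$, and $\mathrm{err}(\theta_\sigma,V)\ge\mathrm{dist}(v_\sigma,V)$. Take $P_0=r^{\otimes K}$ and put
$$S=\sum_i\sigma_i\sigma_i'a_{2i}^2\,(r_{2i-1}^{-1}+r_{2i}^{-1}).$$
Then
$$\mathrm E_0[L_\sigma L_{\sigma'}]=\tfrac12\big((1+S)^K+(1-S)^K\big)\le\cosh(KS)\le e^{K^2S^2/2}.$$
So Lemma 2.1 applies with
$$\sum_i\gamma_i^2\le2K^2\sum_sa_s^4/r_s^2. \tag{2}$$

Take $a_s=\min\{r_s,\tau r_s^{2/3}\}$, with $\tau$ the least value for which $\|a\|_1=\epsilon$. This satisfies (1).

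We claim that $\tau\le\tau_0:=\epsilon/A(r,\epsilon)^{1/3}$. Consider $\sum_s\min\{r_s,\tau_0r_s^{2/3}\}$. If $\tau_0\le r_{n_\epsilon}^{1/3}$, its first $n_\epsilon$ terms add up to $\epsilon$. Otherwise the terms with $s\ge n_\epsilon$ equal $r_s$ and add up to more than $\epsilon$. This proves the claim.

Since $a_s^3\le\tau^3r_s^2$, we get $\sum a_s^4/r_s^2\le\tau^3\epsilon\le\epsilon^4/A(r,\epsilon)$. Part (a) follows from (2) and Lemma 2.1.

### 2.3 Three types

Let $j\le n_\epsilon$ attain the maximum in $B(r,\epsilon)$, and put $b_s=\min\{r_s,r_j\}$. Then $\|b\|_1\ge jr_j$ and $\|b\|_1\ge\sum_{s\ge j}r_s>\epsilon$. The vector $a=\epsilon b/\|b\|_1$ satisfies (1), and $a\le b$.

Let $b'$ equal $b_{2i}$ at faces $2i-1$ and $2i$, and zero at an unpaired face. Put $\beta=\|b'\|_1\le\|b\|_1$. Then
$$\beta\sum_s\frac{a_s^4}{b_s^2}=\frac{\beta\epsilon^4\sum_sb_s^2}{\|b\|_1^4}\le\frac{\epsilon^4r_j}{\|b\|_1^2}\le\frac{\epsilon^4}{B(r,\epsilon)}. \tag{3}$$
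If $K\beta>1$, use the two-type mixtures with this $a$. By (2) and (3), $\sum\gamma_i^2\le2K^3\epsilon^4/B(r,\epsilon)$, and we are done.

Now assume $K\beta\le1$. Put
$$q=\frac{r-b'}{1-\beta},\qquad \omega=\frac{K\beta}2,\qquad \eta=\frac{\beta}{2(1-\omega)}\le\beta .$$
The mixture $\theta_\sigma$ has the following types:

- a *mask* $\frac1K\cdot\frac{b'}\beta+(1-\frac1K)q$, of weight $\omega$;
- two dice $\eta\cdot\frac{b'\pm v_\sigma}\beta+(1-\eta)q$, each of weight $(1-\omega)/2$.

Its average die is $b'+(1-\beta)q=r$. The last two types give
$$\mathrm{err}(\theta_\sigma,V)\ge(1-\omega)\tfrac\eta\beta\,\mathrm{dist}(v_\sigma,V)=\tfrac12\mathrm{dist}(v_\sigma,V).$$

Each type is written as a combination of $q$ and one other distribution. Call a roll *active* if it comes from the other distribution. We tell the learner which rolls are active, which can only help it. Let $P_0$ be the law of an observation when $v_\sigma$ is replaced by $0$. Under $P_0$, the active rolls are independent draws from $b'/\beta$.

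Let $w_\ell$ be the probability of exactly $\ell$ active rolls, and let $\pi_\ell$ be the conditional probability that the die is then not the mask. Neither depends on $\sigma$. If the active rolls are $s_1,\dots,s_\ell$, then
$$L_\sigma=1-\pi_\ell+\frac{\pi_\ell}2\sum_{\pm}\prod_{t=1}^\ell\Big(1\pm\frac{(v_\sigma)_{s_t}}{b'_{s_t}}\Big).$$
Put $S=\frac2\beta\sum_i\sigma_i\sigma_i'a_{2i}^2/b_{2i}$, so that $|S|\le1$. We obtain
$$\mathrm E_0[L_\sigma L_{\sigma'}]=1+\sum_{\ell=2}^Kw_\ell\pi_\ell^2\Big(\frac{(1+S)^\ell+(1-S)^\ell}2-1\Big)\le1+S^2\sum_{\ell=2}^K2^{\ell-1}w_\ell\pi_\ell^2 .$$

We have $w_\ell\pi_\ell\le\binom K\ell\beta^\ell$. The mask alone gives $w_\ell\ge\omega\binom K\ell K^{-\ell}/e$. Hence
$$w_\ell\pi_\ell^2\le 2e\,(K\beta)^{2\ell-1}/\ell!\,.$$
Summing over $\ell\ge2$ gives $\mathrm E_0[L_\sigma L_{\sigma'}]\le1+12(K\beta)^3S^2$. So Lemma 2.1 applies with
$$\sum_i\gamma_i^2\le48K^3\beta\sum_s a_s^4/b_s^2\le48K^3\epsilon^4/B(r,\epsilon),$$
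by (3). This proves part (b). ∎

## 3 Proof of Theorem 1.2: matching algorithms

From here on, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $k$, unless stated otherwise. Write $r(I)=\sum_{s\in I}r_s$. Let $M=\mathrm E[xx^T]$ be the law of an ordered pair of rolls.

A *batch* consists of a $\mathrm{Poisson}(m)$ number of fresh dice. Its counts of ordered pairs $(s,t)$ are independent Poisson variables with means $mM_{st}$. We use a constant number of batches, hence $O(m)$ dice with probability $0.99$. It therefore suffices to prove the theorem with $m$ as the batch parameter. Both algorithms begin by counting the first rolls in one batch and dividing by $m$. Call the resulting vector $\hat r$.

### 3.1 Rank two

The algorithm of [15] treats each class of roughly equally likely faces separately. When many classes contribute equally to $A$, each can be too weak to detect on its own. We instead pool enough light faces to get a detectable signal, and use them to learn the heavier faces.

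We also leave the matrix of pair counts unsymmetrized. The benefit of asymmetry is known from [5, 4]. We analyze it by the characteristic polynomial method of [3], which needs only second moments.

Write $x=r+\alpha v$ with $\mathrm E\alpha=0$ and $\mathrm E\alpha^2=1$, allowing $v=0$. Put $\kappa=\mathrm E|\alpha|\le1$. Then $M=rr^T+vv^T$, and
$$\kappa|v_s|=\mathrm E|x_s-r_s|\le2r_s,\qquad \sum_{s:\,r_s>0} v_s^2/r_s\le1. \tag{4}$$
The second inequality follows from $v_s^2=(\mathrm E[\alpha x_s])^2\le r_s\,\mathrm E[\alpha^2x_s]$.

Take the pair counts of a batch. Subtract the counts of $\mathrm{Poisson}(m)$ further pairs, each made of the first rolls of two fresh dice, and divide by $m$. The resulting matrix $N$ has independent entries, with means $v_sv_t$ and variances $(2r_sr_t+v_sv_t)/m$.

Let $\eta\le1$ be a small constant, fixed at the end. Hidden constants do not depend on it. Put
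$$Z=(\eta mW^4)^{1/3},\qquad\tau=(W/Z)^3,\qquad\lambda=W^2/Z .$$
The hypothesis on $m$ lets us assume $\sum_{s\le n_W}r_s^{2/3}\le Z$. We will use the identities
$$Z/m=\eta\lambda^2,\qquad \tau^{-2/3}/m=\eta\lambda,\qquad m\tau=1/(\eta W).$$
The algorithm is as follows.

(1) Let $F=\{s:\hat r_s\ge\tau\}$. Renumber its faces $1,2,\dots$ in decreasing order of $\hat r_s$, and put $g_s=\hat r_s^{-1/3}$.

(2) From fresh batches, form two independent copies $Y,Y'$ of the matrix $(g_sg_tN_{st})_{s,t\in F}$.

(3) Let $j$ be the largest index with $\sum_{t\ge j}Y'_{tt}\ge2\lambda$. If there is none, put $j=0$ and output $\mathrm{Span}(\hat r)$.

(4) Set the columns $t<j$ of $Y$ to zero. Let $w$ be a right eigenvector for the eigenvalue of largest modulus. Put $\hat v_s=w_s/g_s$ for $s\le j$ and $\hat v_s=0$ elsewhere. Output $\mathrm{Span}(\hat r,\hat v)$.

Call $s\in F$ *bad* if $\hat r_s<r_s/2$. The next two lemmas are proved in Appendix A.1.

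**Lemma 3.1.** *With probability at least $0.99$, all of the following hold:*

*(i) $\|\hat r-r\|_1\lesssim W$ and $r([n]\setminus F)\lesssim W$;*

*(ii) $\sum_{s\in F}g_s^{-2}\lesssim Z$ and $\sum_{s\in F}g_s^4r_s^2\lesssim Z$;*

*(iii) $\sum_{s\text{ bad}}g_s^4r_sv_s^2\lesssim\tau^{1/3}\lambda$.*

**Lemma 3.2.** *Let $u\in\mathbb R^F$ and $H,T\subseteq F$. Let $u_T$ be $u$ with the entries outside $T$ set to zero, and suppose $S=\|u_T\|_2^2>0$. Let $X$ be a real $F\times F$ matrix with independent centered entries, vanishing in the columns outside $T$, with $\mathrm{Var}\,X_{st}\le d_sd_t$ for some $d\ge0$. Put $\delta=\sum_{t\in T}d_t^2/S^2$.*

*With probability at least $0.99-O(\delta)$, the matrix $uu_T^T+X$ has a unique eigenvalue of largest modulus, this eigenvalue is real and simple, and it has a real right eigenvector $w$ with*
$$\sum_{s\in H}(w_s-u_s)^2\lesssim\frac1{S^2}\Big(\sum_{s\in H}d_s\Big)\Big(\sum_{t\in T}d_tu_t^2\Big).$$

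Condition on a vector $\hat r$ satisfying Lemma 3.1. For faces in $F$, put
$$u_s=g_sv_s,\qquad d_s=g_s^2\sqrt{(2r_s^2+v_s^2)/m},\qquad S_i=\sum_{t\ge i}u_t^2 .$$
The entry $Y_{st}$ has mean $u_su_t$, and its variance is at most $d_sd_t$ by Cauchy–Schwarz. By (ii), for every $i$,
$$\sum_{t\ge i}d_t^2\lesssim(Z+\tau^{-2/3}S_i)/m=\eta\lambda(\lambda+S_i). \tag{5}$$

We first analyze step (3). Let $j_0$ be the largest index with $S_{j_0}\ge4\lambda$, or $0$ if there is none. By (5) and Kolmogorov's inequality, with probability $1-O(\eta)$ we have $|\sum_{t\ge i}Y'_{tt}-S_i|\le\lambda$ for all $i>j_0$. If $j_0\ge1$, Chebyshev's inequality gives $\sum_{t\ge j_0}Y'_{tt}\ge S_{j_0}/2$ with probability $1-O(\eta)$. On these events $j\ge j_0$, and
$$S_{j+1}<4\lambda,\qquad S_j\ge\lambda\ \text{ if }j\ge1 .$$
Condition on such a $j$.

For any scaling of $\hat v$ (with $\hat v=0$ if $j=0$), the error of the output is at most $\|r-\hat r\|_1+\kappa\|v-\hat v\|_1$. The first term is $O(W)$. We split the second over three sets of faces.

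Faces outside $F$ contribute $O(W)$, by (4) and (i). Faces of $F$ beyond $j$ contribute $O(\sqrt{ZS_{j+1}})=O(W)$, by Cauchy–Schwarz and (ii).

For the faces $s\le j$, put $D=\hat r_j^{1/3}\ge\tau^{1/3}$. By (4), $\kappa\sqrt m\,d_s\le3g_s^2r_s$. By Cauchy–Schwarz and (ii),
$$\sum_{s\le j}g_s^2r_s\le\frac1D\sum_{s\in F}g_sr_s\lesssim\frac ZD .$$
A face $t\ge j$ that is not bad has $g_t^2r_t\le2D$. So (iii) gives
$$\sum_{t\ge j}g_t^2r_tu_t^2\le2DS_j+O(\tau^{1/3}\lambda)\lesssim DS_j .$$

Apply Lemma 3.2 with $H=\{s\le j\}$ and $T=\{t\ge j\}$. Here $\delta\lesssim\eta$ by (5). With probability $0.99-O(\eta)$, a suitable scaling of $w$ satisfies
$$\kappa^2\sum_{s\le j}(w_s-u_s)^2\lesssim\frac{(Z/D)\,DS_j}{mS_j^2}\le\frac Z{m\lambda}\le\lambda .$$
By Cauchy–Schwarz and (ii), these faces contribute $O(\sqrt{Z\lambda})=O(W)$.

For small enough $\eta$, the total failure probability is below $0.1$. This proves Theorem 1.2 for $k=2$.

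### 3.2 Rank three or more

As in [15, 10], we divide the faces into classes, find a subspace for each class, and combine the subspaces. If each class is treated alone, it contributes an error of order $W$, and there are about $\log(1/W)$ classes. To avoid this loss, we also use the correlations of each class with all lighter classes. This forces the errors of distant classes to be nearly orthogonal. Since they lie in a space of dimension $k$, only a few can be large.

Following [9], we work in the norm $\|R\|=\max y^TRy'$, where the maximum is over sign vectors. An *$\ell$-filter* is a matrix $\Pi=\sum_{i=1}^\ell p_iy_i^T$ with $\|p_i\|_1=O(1)$ and $\|y_i\|_\infty=O(1)$. The next two lemmas are proved in Appendix A.2.

**Lemma 3.3.** *Let $\ell\le2k$. Given a matrix $R$, one can compute in polynomial time an $\ell$-filter $\Pi$ such that $\|(I-\Pi)R\|\lesssim\|R-Q\|$ for every $Q$ of rank at most $\ell$.*

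**Lemma 3.4.** *Let $G$ be a nonnegative matrix of rank at most $k$ with at most $h$ rows. Write its columns as $\nu_tp_t$, where $p_t$ is a probability vector. Let $\omega_t\in(0,1]$ be given weights with $\sum_t\omega_t^2\le h$.*

*From two independent matrices of independent $\mathrm{Poisson}(G_{st})$ counts, one can compute in polynomial time a $2k$-filter $\Pi$ with the following property. With probability at least $1-1/(100h)$, every $y=(I-\Pi)^Ty_0$ with $\|y_0\|_\infty\le1$ satisfies*
$$\sum_{t:\,\nu_t\ge1}\omega_t\nu_t\langle y,p_t\rangle^2\lesssim h .$$

Assume $mW^4\ge B(r,W)$. Since $1/2\le\sum_{s\le n_W}r_s\le2B(r,W)$, we have $mW^4\ge1/4$. Put $b=\lceil mW^4\rceil\lesssim mW^4$ and $J=\lceil\log_2(1/W)\rceil$. The algorithm is as follows.

(1) Rank the faces by decreasing $\hat r_s$. Let $I_0$ contain the first $b$ faces. For $1\le j\le J$, let $I_j$ contain the faces with rank in $(b2^{j-1},b2^j]$.

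(2) Draw two batches. For each $i$, apply Lemma 3.4 to the submatrix of $mM$ with rows $I_i$ and columns $I_i\cup\dots\cup I_J$. Use $h=4b2^i$, and $\omega_t=2^{-3(j-i)/4}$ for $t\in I_j$. Call the result $\Pi_i$.

(3) Let $\Pi$ be the block diagonal matrix with blocks $\Pi_i$, equal to zero on the remaining faces.

(4) Let $\hat M$ be the pair counts of a fresh batch, divided by $m$. Apply Lemma 3.3 with $\ell=k$ to $\Pi\hat M\Pi^T$. Output the range of the resulting filter $\Pi'$.

Step (2) is legitimate because $\sum_t\omega_t^2\le b2^i\sum_{j\ge i}2^{-(j-i)/2}\le h$. Its failure probabilities add up to less than $0.01$.

*The classes.* The true mass outside the $i$ most likely faces is at most $b/i+W$. Taking $i=b2^J$ gives
$$\mathrm E\|\hat r-r\|_1\le\sqrt{i/m}+2(b/i+W)\lesssim W .$$
For any $i$, the true mass outside the first $i$ faces of the empirical ranking is at most $b/i+W+2\|\hat r-r\|_1$. So, with probability $0.99$, we have $r(I_j)\lesssim2^{-j}$ for all $j$, and the remaining faces have mass $O(W)$.

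*The error of $\Pi$.* Write $M=UU^T$ and $x=U\alpha$, where $U$ has at most $k$ columns and $\mathrm E[\alpha\alpha^T]=I$. For any matrix $H$,
$$\mathrm E\|Hx\|_1\le\sqrt k\,\max_{y}\|U^TH^Ty\|_2=\sqrt{k\,\|HMH^T\|}, \tag{6}$$
where $y$ ranges over sign vectors.

Let $c_i$ be a longest vector of the form $U^Ty$, where $y=(I-\Pi_i)^Ty_0$ for a sign vector $y_0$ on $I_i$, extended by zeros. Call the corresponding vector $y_i$, and note that $\|y_i\|_\infty=O(1)$. By (6),
$$\mathrm E\|x-\Pi x\|_1\lesssim W+\sum_i\|c_i\|_2 .$$

Let $i\le j$, and use the notation of Lemma 3.4 for class $i$. Then
$$|\langle c_i,c_j\rangle|=|y_i^TMy_j|\lesssim\frac1m\sum_{t\in I_j}\nu_t|\langle y_i,p_t\rangle| .$$
The columns with $\nu_t<1$ contribute $O(|I_j|/m)\lesssim W^42^j\lesssim W^22^{-j}$. For the other columns, use Lemma 3.4, Cauchy–Schwarz and $\sum_{t\in I_j}\nu_t\le m\,r(I_j)$. Their contribution is at most a constant times
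$$\frac1m\sqrt{m2^{-j}\cdot b2^i\cdot2^{3(j-i)/4}} .$$
Consequently, for all $i,j$,
$$|\langle c_i,c_j\rangle|\lesssim W^2\,2^{-|i-j|/8}. \tag{7}$$

Let $z_1\ge z_2\ge\cdots$ be the lengths of the $c_i$. By (7), $z_1\lesssim W$. For $\ell\ge1$, the $k\ell+1$ longest vectors include $k+1$ whose indices differ pairwise by at least $\ell$. Their Gram matrix is singular, so it is not strictly diagonally dominant. By (7), this implies $z_{k\ell+1}^2\lesssim W^22^{-\ell/8}$. Summing gives $\sum_i\|c_i\|_2\lesssim W$, and so $\mathrm E\|x-\Pi x\|_1\lesssim W$.

*Combining the classes.* Let $y,y'$ have bounded entries and be supported on $I_i$ and $I_j$ respectively. Then $y^T(\hat M-M)y'$ is centered, with variance $O(2^{-\max(i,j)}/m)$. Expanding the filters gives
$$\mathrm E\|\Pi(\hat M-M)\Pi^T\|\lesssim m^{-1/2}\sum_{i,j}2^{-\max(i,j)/2}\lesssim W^2 .$$
The matrix $\Pi M\Pi^T$ has rank at most $k$. By Markov's inequality and Lemma 3.3, with probability $0.99$,
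$$\|(I-\Pi')\Pi M\Pi^T(I-\Pi')^T\|\lesssim W^2 .$$
Now (6) gives $\mathrm E\|\Pi x-\Pi'\Pi x\|_1\lesssim W$. Hence the range of $\Pi'$, which has dimension at most $k$, has error $O(W)$. This completes the proof of Theorem 1.2. ∎

## 4 Proof of Theorem 1.3

In this section constants may also depend on $K$.

**Upper bound.** Use Theorem 1.2 to find $V$ with error $O(W)$. Take an Auerbach basis $p_1,\dots,p_d$ of $V$ in the $\ell_1$ norm, where $d\le k$. Extend its coordinate functionals to vectors $y_1,\dots,y_d\in[-1,1]^n$. Put $\Psi x=(\langle y_i,x\rangle)_i$ and $\Gamma z=\sum_iz_ip_i$. The map $\Gamma\Psi$ fixes $V$ and has $\ell_1$ operator norm at most $k$. Therefore $\mathrm E\|x-\Gamma\Psi x\|_1\lesssim W$.

Each moment of $\Psi x$ of degree at most $2k-1$ is the mean of a product of entries of the $y_i$, evaluated at different rolls of one die. So $O(W^{-(4k-2)})$ fresh dice estimate all these moments to within $W^{2k-1}$, with probability $0.99$. Choose a $k$-spike measure on $[-1,1]^d$ that fits the estimates to this accuracy.

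We use two known facts about $k$-spike measures.

- On a fixed bounded interval, if their first $2k-1$ moments differ by at most $\delta$, then their transportation distance is $O(\delta^{1/(2k-1)})$ [19, Proposition 1].
- In $\mathbb R^d$, their Euclidean transportation distance is at most $k^2\sqrt d$ times the largest distance between their one-dimensional projections [6, Lemma 3.1].

Thus the chosen measure is within $O(W)$ of the law of $\Psi x$, and its image under $\Gamma$ is within $O(W)$ of $\theta$. Moving each spike to a nearest point of $\Delta_n$ at most doubles this distance. Rescaling $W$ gives the upper bound.

**Lower bound.** Replace the learner's output by a nearest $k$-spike mixture and take its span. This solves the $(k,4W)$-span problem, so Theorem 1.1 gives the first term.

The second term follows from the usual moment matching argument [16, 19]. Give the point $i-(2k-1)/2$ weight $2^{2-2k}\binom{2k-1}i$, once using the even $i\in\{0,\dots,2k-1\}$ and once using the odd $i$. The two resulting $k$-spike laws have mean zero and the same first $2k-2$ moments. Their supports are at distance $1$.

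Let $v$ be a paired vector as in Section 2.1, built from $r$ in place of $a$, so that $\|v\|_1\ge1/2$. Consider the dice $r+10W\alpha v$, with $\alpha$ drawn from either law. For small $W$, these are two mixtures with average die $r$ at transportation distance more than $2W$.

The densities of their $K$ rolls with respect to $r^{\otimes K}$ are at least $2^{-K}$, and they differ by $O(W^{2k-1})$. So their $\chi^2$ divergence is $O(W^{4k-2})$, and distinguishing them takes $\Omega(W^{-(4k-2)})$ dice. ∎

## References

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

[2] J. Banks, C. Moore, J. Neeman, and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. In *Proc. COLT*, 2016.

[3] C. Bordenave, D. Chafaï, and D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields*, 2022.

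[4] C. Bordenave, S. Coste, and R. R. Nadakuditi. Detection thresholds in very sparse matrix completion. *Found. Comput. Math.*, 2023.

[5] Y. Chen, C. Cheng, and J. Fan. Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. arXiv:1811.12804.

[6] N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. arXiv:2002.05818.

[7] Z. Fan and J. Li. Efficient algorithms for sparse moment problems without separation. arXiv:2207.13008.

[8] L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. In *Proc. COLT*, 2016.

[9] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 2016.

[10] Q. Huang, S. M. Kakade, W. Kong, and G. Valiant. Recovering structured probability matrices. arXiv:1602.06586.

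[11] A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. arXiv:2010.00064.

[12] Z. T. Ke and M. Wang. Using SVD for topic modeling. *J. Amer. Statist. Assoc.*, 2024.

[13] J. Li, Y. Rabani, L. J. Schulman, and C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. In *Proc. STOC*, 2015.

[14] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 2008.

[15] Y. Rabani, L. J. Schulman, and C. Swamy. Inference from sparse sampling. Extended abstract, May 2008.

[16] Y. Rabani, L. J. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In *Proc. ITCS*, 2014.

[17] H. Tran, Y. Liu, and C. Donnat. Sparse topic modeling via spectral decomposition and thresholding. Preprint, 2023.

[18] G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.*, 2017.

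[19] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

## A Proofs from Section 3

### A.1 Proofs from Section 3.1

*Proof of Lemma 3.1.* By Markov's inequality, it suffices to bound each quantity in expectation. Call a face *light* if $r_s<2\tau$, and *heavy* otherwise. The hypothesis on $Z$ and the identity $Z\tau^{1/3}=W$ give
$$\sum_{\text{light}}r_s\le W+(2\tau)^{1/3}Z\le3W,\qquad\sum_{\text{heavy}}r_s^{2/3}\le Z+W\tau^{-1/3}=2Z .$$
Hence
$$\mathrm E\|\hat r-r\|_1\le6W+\sum_{\text{heavy}}\sqrt{r_s/m}\le6W+2Z\tau^{1/3}(m\tau)^{-1/2}\le8W .$$
A heavy face outside $F$ has $r_s\le2|r_s-\hat r_s|$. This proves (i).

On $F$ we have $\hat r_s^{2/3}\le\tau^{-1/3}\hat r_s$. Using this for light faces and Jensen's inequality for heavy faces gives $\mathrm E\sum_Fg_s^{-2}\le5Z$.

A face of $F$ that is not bad has $g_s^4r_s^2\le4g_s^{-2}$. Only heavy faces can be bad. For these, the Poisson lower tail bound and $m\tau\ge1/W$ give
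$$\Pr[s\text{ is bad}]\le e^{-mr_s/8}\lesssim W(\tau/r_s)^2 .$$
Since $g_s^4\le\tau^{-4/3}$ on $F$, it follows that
$$\mathrm E\big[g_s^4r_s^2\,\mathbf 1\{s\text{ is bad}\}\big]\lesssim W\tau^{2/3}.$$
The right side is at most $r_s^{2/3}$, so summing over heavy faces completes (ii). It also equals $\tau^{1/3}\lambda$. Multiplying by $v_s^2/r_s$ and summing with (4) gives (iii). ∎

*Proof of Lemma 3.2.* By scaling, assume $S=1$. We may also assume $\delta\le1/32$. Define the polynomials
$$f(z)=\det(I-zX),\qquad h(z)=\big(\mathrm{adj}(I-zX)-f(z)I\big)u,\qquad q(z)=u_T^Th(z).$$
Associate with each set of directed edges the monomial $\prod zX_{st}$ over its edges $(s,t)$. By independence, monomials of different edge sets are orthogonal. We first bound second moments on the circle $|z|=4$.

The determinant $f$ is a signed sum of monomials over families of vertex-disjoint cycles in $T$, with loops allowed. The empty family contributes $1$. A given set of $\ell$ vertices is covered by $\ell!$ families. So the families on $\ell$ vertices have total second moment at most $(16\delta)^\ell$. Hence $\mathrm E|f-1|^2\le32\delta$, and the total over all families is at most $2$.

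For $s\ne t$, the $(s,t)$ entry of the adjugate is a signed sum over simple paths from $s$ to $t$, each together with a cycle family disjoint from it. The $(s,s)$ entry minus $f$ is a signed sum over the cycle families that cover $s$.

Thus a term of $h_s$ consists of a path or cycle of length $\ell\ge1$ from $s$ to some $t$, together with a disjoint cycle family. Its coefficient is $\pm u_t$. Every vertex after the first lies in $T$, and no edge set occurs twice. Therefore
$$\mathrm E|h_s|^2\le2\sum_{\ell\ge1}16^\ell d_s\,\delta^{\ell-1}\sum_{t\in T}d_tu_t^2\le64\,d_s\sum_{t\in T}d_tu_t^2 .$$

Next consider $q=\sum_{s\in T}u_sh_s$. An edge set containing an open path determines both $s$ and $t$. Such terms contribute at most $64(\sum_Td_tu_t^2)^2\le64\delta$ to the second moment. A nonempty cycle family has coefficient at most $\sum_Tu_s^2=1$ in absolute value, so these terms contribute at most $32\delta$. Thus $\mathrm E|q|^2\le96\delta$.

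For any polynomial $p$, Cauchy–Schwarz on its coefficients shows that $\sup_{|z|\le2}|p|^2$ is at most $4/3$ times the mean of $|p|^2$ on $|z|=4$. By Markov's inequality, with probability $0.99-O(\delta)$ the following hold throughout $|z|\le2$:
$$|f-1|\le0.1,\qquad|q|\le0.1,\qquad\sum_{s\in H}|h_s|^2\lesssim\sum_{s\in H}d_s\sum_{t\in T}d_tu_t^2 .$$

The rank one update formula gives
$$\det\big(I-z(uu_T^T+X)\big)=(1-z)f(z)-zq(z).$$
On $|z|=2$ we have $|(1-z)f|\ge0.9>|zq|$. By Rouché's theorem, the determinant has exactly one zero $z_0$ in $|z|<2$, counted with multiplicity. This zero is real by conjugation symmetry, and it is not $0$. So $1/z_0$ is a simple eigenvalue, and it is the only eigenvalue of modulus greater than $1/2$.

Finally, put $w=(I-z_0X)^{-1}u=u+h(z_0)/f(z_0)$. The equation for $z_0$ says that $z_0u_T^Tw=1$. Hence $z_0(uu_T^T+X)w=w$, and the bound on $h$ completes the proof. ∎

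### A.2 Proofs from Section 3.2

*Proof of Lemma 3.3.* We use Wedderburn rank reduction with nearly maximal pivots, by induction on $\ell$. Put $\Delta=\|R-Q\|$. If $\ell=0$ or $R=0$, take $\Pi=0$.

Otherwise, use the polynomial time algorithm of Alon and Naor [1]. It finds sign vectors with $y^TRy'\ge c\|R\|$, for an absolute constant $c>0$. The matrix $P=Ry'y^T/(y^TRy')$ is a $1$-filter. Put $R'=(I-P)R$, so that $R'y'=0$.

We claim that $R'$ is within $O(\Delta)$ of a matrix of rank at most $\ell-1$. If $y^TRy'\le2\Delta$, then $\|R'\|\lesssim\|R\|\lesssim\Delta$, and the claim holds.

Otherwise $y^TQy'\ge\frac12y^TRy'$. The row vector $\varphi=y^TQ/(y^TQy')$ then satisfies $\|\varphi\|_1=O(1)$ and $\varphi y'=1$. The kernel of $Q(I-y'\varphi)$ contains $\ker Q$ and also $y'\notin\ker Q$. So this matrix has rank at most $\ell-1$. Since $R'y'=0$,
$$R'-(I-P)Q(I-y'\varphi)=(I-P)(R-Q)(I-y'\varphi),$$
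and the right side has norm $O(\Delta)$. This proves the claim.

Recursively compute an $(\ell-1)$-filter $\Pi'$ for $R'$. Then $\Pi=P+\Pi'(I-P)$ is an $\ell$-filter, and $(I-\Pi)R=(I-\Pi')R'$. ∎

*Proof of Lemma 3.4.* We multiply two independent estimates, a device related to diagonal deletion for unbalanced matrices [8]. Zero columns of $G$ play no role, so assume $\nu_t>0$ for all $t$.

Write column $t$ of the first count matrix as $\nu_tp_t+E_t$. Let $\hat p_t$ be column $t$ of the second count matrix divided by its sum, or $0$ if the sum is $0$. Then $\hat p_t=\kappa_tp_t+e_t$, where $\kappa_t=1-e^{-\nu_t}$ and the vectors $e_t$ are independent and centered. The algorithm applies Lemma 3.3, with $\ell=2k$, to
$$R=\sum_t\omega_t(\nu_tp_t+E_t)\hat p_t^T=Q_0+Q_1+Q_2+Q_3,$$
where
$$Q_0=\sum_t\omega_t\kappa_t\nu_tp_tp_t^T,\quad Q_1=\sum_t\omega_t\nu_tp_te_t^T,\quad Q_2=\sum_t\omega_t\kappa_tE_tp_t^T,\quad Q_3=\sum_t\omega_tE_te_t^T .$$
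The matrices $Q_0+Q_1$ and $Q_2$ each have rank at most $k$.

We first show that, for a sign vector $y'$, the variable $\langle y',e_t\rangle$ is subgaussian with variance parameter $O(\kappa_t/\nu_t)$. If $\nu_t\le1$, this holds because the variable is bounded by $2$ and $\kappa_t/\nu_t\ge1/2$. If $\nu_t>1$, then $\kappa_t\ge1/2$. Apply Hoeffding's inequality conditionally on the column sum, and average over that sum. For $0\le\xi\le2$ this gives
$$\Pr\big[|\langle y',\hat p_t-p_t\rangle|\ge\xi\big]\le2e^{-\nu_t(1-e^{-\xi^2/2})}\le2e^{-\nu_t\xi^2/5}.$$
Larger deviations are impossible, and centering changes the parameter by only a constant factor.

There are $O(k)$ events below. By enlarging the hidden constants, we can make each fail with probability at most an arbitrarily small constant times $1/h$.

*The term $Q_3$.* For an absolute constant $c>0$, we have $\mathrm E\exp(c\nu_t\langle y',e_t\rangle^2)\le2$. Independence and Jensen's inequality give
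$$\mathrm E\exp\Big(c\sum_t\omega_t^2\nu_t\langle y',e_t\rangle^2\Big)\le2^{\sum_t\omega_t^2}\le2^h .$$
By a union bound, $\sum_t\omega_t^2\nu_t\langle y',e_t\rangle^2\lesssim h$ for all sign vectors $y'$.

Condition on a second count matrix with this property. For sign vectors $y,y'$, the quantity $y^TQ_3y'$ is a combination of independent centered Poisson variables, with coefficients bounded by $2$ and total variance $O(h)$. Bernstein's inequality and a union bound over at most $4^h$ pairs give $\|Q_3\|\lesssim h$. By Lemma 3.3,
$$\|(I-\Pi)R\|\lesssim h. \tag{8}$$

*The terms $Q_1$ and $Q_2$.* We claim that, for all real vectors $y$,
$$\|Q_1^Ty\|_1+\|Q_2y\|_1\lesssim\sqrt{h\cdot y^TQ_0y}. \tag{9}$$
Both sides depend only on the projection of $y$ onto the span of the $p_t$. This span has dimension at most $k$, and $Q_0$ is positive definite on it. So it suffices to check (9) on a fixed $Q_0$-orthonormal basis. Let $y$ be a member of such a basis.

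For each sign vector $y'$, the variable $y^TQ_1y'$ is subgaussian with parameter $O(\sum_t\omega_t^2\kappa_t\nu_t\langle y,p_t\rangle^2)=O(1)$. A union bound gives $\|Q_1^Ty\|_1\lesssim\sqrt h$.

The coordinates of $Q_2y$ are independent and centered, with total variance $\sum_t\omega_t^2\kappa_t^2\nu_t\langle y,p_t\rangle^2\le1$. So $\|Q_2y\|_1$ has mean at most $\sqrt h$ and variance at most $1$. Chebyshev's inequality completes the proof of (9).

Finally, let $y=(I-\Pi)^Ty_0$ with $\|y_0\|_\infty\le1$. Then $\|y\|_\infty=O(1)$, and (8) gives $|y^TRy|\lesssim h$. By (9) and the bound on $Q_3$,
$$y^TQ_0y\lesssim h+\sqrt{h\cdot y^TQ_0y}.$$
Hence $y^TQ_0y\lesssim h$. Since $\kappa_t\ge1/2$ whenever $\nu_t\ge1$, the lemma follows. ∎
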